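# Rounding Separates Two Equivalent Linear Programming Relaxations for Broadcast Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server broadcasts $n$ pages over $N$ time slots to clients whose requests are known beforehand, so as to minimize their total response time. The flow relaxation and the assignment relaxation of this problem have the same value. We show that they differ sharply when an optimal solution must be rounded, in the strict sense that each variable is replaced by its floor or its ceiling. For the assignment relaxation, speed 2 is known to suffice. For the flow relaxation, with the best choice of optimal solution, the worst-case speed is exactly $n-1$ as a function of $n\ge2$, and $(1+o(1))\ln N/\ln\ln N$ as a function of $N$. When each broadcast also has a fixed cost, we prove lower bounds for arbitrary schedules. In that model the worst ratio of the best $k$-speed schedule to either relaxation lies between $1+1/(k+23)!$ and $1+5/(k-4)!$ for $k\ge5$. In the same model, for every constant $k$, it is NP-hard to find a $k$-speed schedule as cheap as the best 1-speed schedule.

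**Key words:** broadcast scheduling, linear programming, rounding, lower bounds

## 1 Introduction

In broadcast scheduling a server holds $n$ pages and is told in advance when each page will be requested. One transmission of a page takes one time slot and serves every client who is waiting for that page. We want to *minimize the total response time*. A $k$-speed schedule may transmit $k$ pages in a slot, and its cost is compared with what is possible at speed 1.

Kalyanasundaram et al. [10] introduced a flow relaxation (LP1) and used it to obtain a 3-speed, 3-approximation. Gandhi et al. [8] used an assignment relaxation (LP2) to obtain a 2-speed, 2-approximation, and this was improved to a 2-speed, 1-approximation in [9]. At speed 1, Bansal et al. [3] gave an $\tilde O(\log^{1.5}n)$-approximation, an $\Omega(\log n)$ integrality gap and an $\Omega(\log^{1/2-\epsilon}n)$ hardness result. We know of no earlier lower bound for these relaxations at speed 2 or more.

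Khuller and Kim [12] asked whether the progress from [10] to [8] came from the formulation or from the rounding. They proved that LP1 and LP2 always have the same value, and so attributed it to the rounding. We ask how far this equivalence can be strengthened. Can an optimal solution of LP1 be rounded as well as one of LP2? Here *rounding* has its literal meaning: every variable goes to its floor or its ceiling. For LP2 the method of [9] does this at speed 2 with no increase in cost. For LP1 it covers every method that decomposes an optimal flow into paths and picks one path for each page.

We show that no constant speed is enough for LP1. There are instances with $n$ pages in which every rounding of every optimal flow needs speed $n-1$. There are also instances with $N$ slots and polynomially many requests in which it needs speed $(1-o(1))\ln N/\ln\ln N$. Both bounds are tight (Theorem 7).

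By [9], such a lower bound must restrict the schedule as long as broadcasts are free. The restriction can be dropped once each broadcast has a fixed cost, as is customary in periodic broadcasting [4, 11]. The two relaxations are still equivalent in this model, but the 2-speed, 1-approximation has no analogue at any constant speed. We show that the $k$-speed integrality gap is $1+1/(k\pm O(1))!$ (Theorems 10 and 12). This determines, up to an additive constant, the speed needed to come within a factor $1+\epsilon$ of the relaxations. We also show that in this model no polynomial-time algorithm is a constant-speed 1-approximation unless P = NP (Theorem 11).

The collisions that we exploit are familiar. Tasks with coprime exact periods must meet, by the Chinese remainder theorem [16, 4]. In general directed networks, choosing one path per commodity can force congestion $\Omega(\log N/\log\log N)$ [13], which matches randomized rounding [14], and congestion is hard to approximate [5]. Those examples prescribe the periods or design the network. In LP1 every forward edge is present, and we control only the numbers of requests. Our contribution is to choose these numbers so that the colliding paths are the *only optimal ones* (Lemmas 4 and 8).

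## 2 Broadcast Scheduling Problem

The input lists the number $r_a^p$ of requests for page $p\in\{1,\dots,n\}$ at each time $a\in\{0,\dots,T\}$. We call $(p,a)$ a request if $r_a^p>0$. Every page is requested, $T_p$ is the time of the last request for $p$, and $T=\max_pT_p$. The slots are $1,\dots,N$, where $N=T+n$.

A schedule gives each page $p$ a set $S_p$ of slots, at least one of them later than $T_p$. It has speed $k$ if no slot belongs to more than $k$ of these sets. The response time of $(p,a)$ is $t-a$, where $t$ is the first element of $S_p$ after $a$. This is also the number of integers $b\ge a$ with $S_p\cap(a,b]=\emptyset$. The cost of a schedule is the total response time of all clients plus $c\sum_p|S_p|$, where $c\ge0$ is the *broadcast cost*. The problem of [8, 10, 12] is the case $c=0$.

For numbers $y_t^p\ge0$, let $y^p(a,b]=\sum_{t=a+1}^by_t^p$ be the *mass* of page $p$ in the interval $(a,b]$, and let $Y_t^p=y^p(0,t]$. We call $y$ a *fractional schedule* if $\sum_py_t^p\le1$ for all $t$ and $y^p(T_p,N]\ge1$ for all $p$. Writing $z^+=\max(z,0)$, define

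$$\phi_a^p=\sum_{b=a}^N\bigl(1-y^p(a,b]\bigr)^+,\qquad F(y)=\sum_{p,a}r_a^p\phi_a^p+c\sum_{p,t}y_t^p .$$

Let $\mathrm{LP}$ be the minimum of $F$ over all fractional schedules. The next two sections recall why this is the value of both relaxations. Their contents are known, and we include proofs because we need the details later.

## 3 Formulation of KPV

For each page $p$ there is a network with vertices $0,\dots,N$ and a sink $d$. For $t<t'$ it has an edge $(t,t')$ of cost $c+w_p(t,t')$, where $w_p(t,t')=\sum_{a=t}^{t'-1}(t'-a)r_a^p$. For $t>T_p$ it has an edge $(t,d)$ of cost 0. We identify a path from $0$ to $d$ with its set $S_p$ of inner vertices. The cost of the path is then the cost of broadcasting $p$ in the slots $S_p$.

LP1 asks for a unit flow $f_p$ from $0$ to $d$ in each network, of minimum total cost, subject to

$$\sum_p\sum_{t<t'}f_p(t,t')\le1\qquad 1\le t'\le N. \tag{1}$$

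(In [10, 12] the edges into $d$ start only at vertices $t>T$. This may force a useless last broadcast, which matters when $c>0$. At the end of Section 5 we check that the results of that section hold under either convention.)

A *$k$-speed rounding* of $f$ replaces every variable by its floor or its ceiling so that all constraints hold, with $k$ on the right side of (1). Each $f_p$ is the average of a probability distribution on paths. Choosing one path of positive probability for each page gives a rounding of some speed.

For a fractional schedule $y$ and $\alpha\in[0,1)$, define the *$\alpha$-path* of page $p$, as in [2], by

$$S_p(\alpha)=\{t:\lfloor Y_t^p+\alpha\rfloor>\lfloor Y_{t-1}^p+\alpha\rfloor\}.$$

**Lemma 1.** *The value of LP1 is $\mathrm{LP}$. For any fractional schedule $y$, averaging the $\alpha$-paths over a uniform $\alpha$ gives a solution of LP1 of cost $F(y)$.*

*Proof.* An $\alpha$-path meets every interval of mass at least 1, so it ends after $T_p$. For uniform $\alpha$ it contains $t$ with probability $y_t^p$ and misses $(a,b]$ with probability $(1-y^p(a,b])^+$. This proves the second claim.

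Conversely, given a solution $f$, let $y_t^p$ be the flow entering vertex $t$ in the network of $p$. This is a fractional schedule. By the union bound, a random path of $f_p$ misses $(a,b]$ with probability at least $(1-y^p(a,b])^+$. So $f$ costs at least $F(y)$. □

## 4 Formulation of GKKW

LP2 has a variable $y_t^p\in[0,1]$ for each page and slot, and a variable $x_{at}^p\in[0,1]$ for each request $(p,a)$ and slot $t>a$. It minimizes $\sum(t-a)r_a^px_{at}^p+c\sum y_t^p$ subject to

$$x_{at}^p\le y_t^p,\qquad \sum_{t>a}x_{at}^p=1,\qquad \sum_py_t^p\le1 .$$

A $k$-speed rounding is defined as before, with $k$ on the right side of the last constraint. We have $\sum_t(t-a)x_{at}^p=\sum_{b=a}^N(1-\sum_{a<t\le b}x_{at}^p)$. Hence for fixed $y$ the unique best $x$ is given by

$$\sum_{a<t\le b}x_{at}^p=\min\{1,\,y^p(a,b]\}, \tag{2}$$

and its cost is $F(y)$. So LP2 also has value $\mathrm{LP}$. For $c=0$ this is the theorem of [12].

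We will use the following device from [8, 9]. Fix a fractional schedule $y$ and an integer $s\ge2$. For each page $p$, cut $[0,Y_N^p]$ from the left into *full pieces* of length $1/s$ and at most one shorter piece at the end. The *overlap* of a piece with slot $t$ is the length of its intersection with $[Y_{t-1}^p,Y_t^p]$. An *$s$-assignment* sends every full piece, and possibly some short ones, to a slot with which it has positive overlap, with at most $s$ pieces per slot. We broadcast $p$ in the slots that receive its pieces.

**Lemma 2.** *An $s$-assignment can be found in polynomial time. Every $s$-assignment broadcasts $p$ at least once in each interval of mass at least $2/s$, and at most $s+1$ times in each interval of mass less than 1. There is a random $s$-assignment that broadcasts $p$ in each interval of mass $\mu$ with probability at least $\min\{1,s\mu/2\}$.*

*Proof.* Give each pair of a piece and a slot a weight of $s$ times their overlap. A full piece has total weight 1, a short piece has less, and a slot has at most $s$. By integrality of bipartite flows, these weights are the marginals of a random $s$-assignment, and one $s$-assignment can be found by a flow computation.

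An interval of mass $\mu$ corresponds to a segment of length $\mu$. If $\mu<1$, the segment overlaps at most $s+1$ pieces. If the segment contains a full piece, as it does when $\mu\ge2/s$, that piece is assigned inside the interval. Otherwise the segment overlaps at most two pieces. One of these overlaps it in length at least $\mu/2$, and so is assigned inside the interval with probability at least $s\mu/2$. □

**Lemma 3 (after [9]).** *If $c=0$, every optimal solution of LP2 has a 2-speed rounding of cost at most $\mathrm{LP}$.*

*Proof.* Take the random 2-assignment of Lemma 2 and serve each request by the first broadcast after it. The interval $(a,b]$ is missed with probability at most $(1-y^p(a,b])^+$, so some outcome costs at most $\mathrm{LP}$.

Page $p$ is broadcast in slot $t$ if $y_t^p=1$, and is not if $y_t^p=0$. If $(p,a)$ is served in slot $t$, then $y_t^p>0$ and $y^p(a,t-1]<1$, so $x_{at}^p>0$ by (2). Since $\sum_tx_{at}^p=1$, every $x$ variable that was 0 or 1 also keeps its value. □

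## 5 Separation of the two formulations

In this section $c=0$. Let $h_1,\dots,h_n\ge2$ be integers with $\sum_p1/h_p=1$. We build an instance in which every optimal flow broadcasts page $p$ with period exactly $h_p$.

Let $W$ be the least common multiple of the $h_p$, let $D$ be the set of their distinct values, and put $H=W+\sum_{h\in D}(h-1)$. Define the polynomials

$$K_h(z)=\sum_{i=1}^h(2h-2i+1)z^{i-1},\qquad \Lambda(z)=(1+z+\dots+z^{W-1})\prod_{h\in D}K_h(z)=\sum_{t=1}^H\lambda_tz^{t-1}.$$

The number $\lambda_t>0$ will act as the price of slot $t$. The requests for page $p$ are the coefficients of

$$R_p(z)=\frac{\Lambda(z)}{K_{h_p}(z)}=\sum_{a=0}^{H-h_p}r_a^pz^a .$$

All these coefficients are positive integers, so $T_p=H-h_p$. Since $n\ge\min_ph_p$, we have $N\ge H$. Call an edge *active* if it carries flow in some optimal solution of LP1.

**Lemma 4.** *In this instance, every path of active edges for page $p$ contains all slots in $[1,H]$ from some residue class modulo $h_p$.*

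*Proof.* Fix a page $p$, write $h=h_p$, and let $S$ be any path. For a request $(p,a)$ let $s_b=|S\cap(a,b]|$. Its response time is $\sum_{b\ge a}(1-s_b)^+$. Since $2z^+=z+|z|$, twice the response time is at least

$$2\sum_{b=a}^{a+h-1}(1-s_b)+(1-s_{a+h})+|1-s_{a+h}|
=2h+1-\sum_{\substack{1\le i\le h\\ a+i\in S}}(2h-2i+1)+|1-s_{a+h}|.$$

Multiply by $r_a^p$ and sum over $a$. Because $R_pK_h=\Lambda$, we get

$$2\,\mathrm{cost}_p(S)\ge(2h_p+1)R_p(1)-\sum_{t\in S,\ t\le H}\lambda_t+\Delta_p(S), \tag{3}$$

where $\Delta_p(S)=\sum_ar_a^p\,\bigl|1-|S\cap(a,a+h_p]|\bigr|$.

Now let $f$ be any solution of LP1, and let $S_p$ be a random path from a decomposition of $f_p$. Take expectations in (3) and sum over $p$. By (1), the prices add up to at most $\Lambda(1)$. Since $K_h(1)=h^2$, we have $\sum_ph_pR_p(1)=\Lambda(1)\sum_p1/h_p=\Lambda(1)$. Therefore

$$2\,\mathrm{cost}(f)\ge\sum_p(h_p+1)R_p(1)+\sum_p\mathbf E\,\Delta_p(S_p). \tag{4}$$

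Consider the fractional schedule with $y_t^p=1/h_p$ for $t\le H$ and $y_t^p=0$ afterwards. It has $\phi_a^p=(h_p+1)/2$ for every request. So $2\,\mathrm{LP}$ is at most the first sum in (4).

It follows that every path $S$ of an optimal flow has $\Delta_p(S)=0$. That is, $S$ has exactly one element in every $h_p$ consecutive slots of $[1,H]$. Every active edge lies on such a path. Hence an active edge from $0$ ends in $[1,h_p]$, and an active edge from $t\in[1,H-h_p]$ ends at $t+h_p$. The lemma follows. □

We next prove two upper bounds, which hold for all instances.

**Lemma 5.** *If $n\ge2$, some optimal solution of LP1 has an $(n-1)$-speed rounding of cost at most $\mathrm{LP}$.*

*Proof.* Take an optimal $y$ and raise the values $y_t^1$ until $\sum_py_t^p=1$ in every slot. Since $c=0$, this does not increase $F$. By Lemma 1, the average of the $\alpha$-paths is an optimal flow.

Choose $\alpha_1,\dots,\alpha_{n-1}$ independently and uniformly, and choose $\alpha_n\in[0,1)$ so that $\sum_p\alpha_p$ is an integer. Then $\alpha_n$ is also uniform. So the paths $S_p(\alpha_p)$ have expected total cost $\mathrm{LP}$, and with probability 1 they form a rounding.

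Let $\Phi_t$ be the sum over $p$ of the fractional parts of $Y_t^p+\alpha_p$. It is an integer, because $\sum_pY_t^p=t$. With probability 1 none of these fractional parts is zero, and then $1\le\Phi_t\le n-1$ for all $t\ge0$. The number of broadcasts in slot $t$ is $1+\Phi_{t-1}-\Phi_t\le n-1$. □

The second bound is randomized rounding [14]. To control the cost exactly we use an inequality of Feige [7]: if $X$ is a sum of independent nonnegative random variables, each of mean at most 1, then $\Pr[X<\mathbf EX+1]\ge1/13$.

**Lemma 6.** *If $k!>13N$, every solution $f$ of LP1 has a $k$-speed rounding that costs no more than $f$.*

*Proof.* Decompose each $f_p$ into paths. Let $\delta_p$ be the cost of $f_p$ minus the cost of its cheapest path, and number the pages so that $\delta_1$ is largest. Give page 1 its cheapest path, and draw the paths of the other pages independently.

If $\delta_1=0$, the total cost equals that of $f$. Otherwise, for each $p>1$ take the cost of its path minus that of its cheapest path, divided by $\delta_1$. Feige's inequality for these variables shows that the total cost is at most that of $f$ with probability at least $1/13$.

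Let $y_t^p$ be the flow entering $t$. The probability that at least $k$ of the random paths contain $t$ is at most

$$\sum_{|Q|=k}\ \prod_{p\in Q}y_t^p\le\frac{(\sum_py_t^p)^k}{k!}\le\frac1{k!}. \tag{5}$$

Since $N/k!<1/13$, some outcome has the required cost and at most $k-1$ random paths in each slot. Page 1 adds at most one broadcast per slot. □

**Theorem 7.** *Let $c=0$.*

*(a) For every $n\ge2$ there is an instance with $n$ pages in which every rounding of every optimal solution of LP1 needs speed at least $n-1$.*

*(b) There are instances with $N\to\infty$ slots and $\sum_{p,a}r_a^p\le N^5$ in which every such rounding needs speed at least $(1-o(1))\ln N/\ln\ln N$.*

*(c) In every instance with $n\ge2$, some optimal solution of LP1 has a rounding of cost at most $\mathrm{LP}$ and speed at most $\min\{n-1,\ (1+o(1))\ln N/\ln\ln N\}$.*

*Proof.* A rounding of an optimal solution uses only active edges. Suppose that $q$ of the periods are pairwise coprime, so that their product is at most $W\le H$. By Lemma 4 and the Chinese remainder theorem, some slot contains all $q$ of these pages.

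For (a) we use Sylvester's sequence. Let $h_1=2$, let $h_p=h_1\cdots h_{p-1}+1$ for $1<p<n$, and let $h_n=h_1\cdots h_{n-1}$. By induction, $\sum_{p\le j}1/h_p=1-1/(h_1\cdots h_j)$ for $j<n$. So the reciprocals sum to 1, and the first $n-1$ periods are pairwise coprime.

For (b), let $h_1,\dots,h_q$ be the $q$ smallest primes larger than $q\ge2$, and let $W$ be their product. Add $W(1-\sum_{p\le q}1/h_p)$ pages of period $W$. Then $n\le W$ and $H\le3W$, so $W\le N\le4W$. Also $\sum_{p,a}r_a^p\le\Lambda(1)=W^5$. Our primes are among the first $2q$ primes, so each is $O(q\log q)$. Hence $\ln N=(1+o(1))q\ln q$, which gives $q=(1+o(1))\ln N/\ln\ln N$.

Part (c) follows from Lemmas 5 and 6. □

For example, the periods $2,3,7,42$ give an instance with four pages and 94 slots in which every optimal solution of LP2 can be rounded at speed 2, but no optimal solution of LP1 can. The lower bounds hold even if a schedule may combine edges from different optimal flows.

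Suppose now that the edges into $d$ start only after $T$, as in [10, 12]. We then require $y^p(T,N]\ge1$ of a fractional schedule, and the only change is to the schedule $y_t^p=1/h_p$ in Lemma 4. With $h=\min_ph_p$, page $p$ lacks mass $1-h/h_p$ after time $T=H-h$. These amounts sum to $n-h=N-H$, so they fit in the slots after $H$ at no cost.

## 6 Lower bounds with a broadcast cost

We now allow $c>0$ and place no restriction on the schedule. The first step is a single page whose optimal schedules are $q$ prescribed interleaved paths. For the moment the numbers of requests may be rational.

Let $M\ge q\ge2$. Let $t_1<\dots<t_{M+1}$ be slots whose gaps $g_b=t_{b+1}-t_b$ are at most $g$. For $i=1,\dots,q$ put

$$P_i=\{t_j: j\le M,\ j\equiv i \pmod q\}\cup\{t_{M+1}\}.$$

**Lemma 8.** *We can compute in polynomial time rational numbers $\rho_1,\dots,\rho_{M+1}\in[(qg)^{-2},1]$ with the following property. Suppose that $c=1$ and a page has $\rho_j$ requests at time $t_j-1$ for each $j$. Then $P_1,\dots,P_q$ all have the same cost, which is at most $2(M+1)$. Every other schedule for this page costs at least $\frac12(qg)^{-2}$ more.*

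*Proof.* For $1\le a\le b\le M$, let $\theta_{ab}$ be $1$, $\frac12$ or $0$ according as $b-a+1$ is less than, equal to, or greater than $q$. We set $\rho_{M+1}=1$ and choose the other numbers so that

$$C_j:=\sum_{a\le j\le b}\theta_{ab}\rho_ag_b=1\qquad 1\le j\le M. \tag{6}$$

Let $G_j=\sum_{b\ge j}\theta_{jb}g_b$, which lies in $[1,qg]$, and let $V_j=\sum_{a\le j}\theta_{aj}\rho_a$. Then $C_1=\rho_1G_1$ and $C_{j+1}-C_j=\rho_{j+1}G_{j+1}-g_jV_j$. So (6) is a triangular system, with the positive solution

$$\rho_1=1/G_1,\qquad \rho_{j+1}=g_jV_j/G_{j+1}\quad(j<M).$$

From $\rho_jG_j\le C_j$ we get $\rho_j\le1$. For fixed $a$, the number $\theta_{ab}$ is nonincreasing in $b$ and is nonzero for at most $q$ values of $b$. Hence $1=C_j\le qgV_j$, and so $\rho_{j+1}\ge(qg)^{-2}$. Also $\rho_1\ge(qg)^{-1}$.

First consider a schedule of the form $\{t_j:j\in J\}\cup\{t_{M+1}\}$ with $J\subseteq\{1,\dots,M\}$. Up to a constant independent of $J$, it costs

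$$|J|+\sum_{a\le b}\rho_ag_b\,\mathbf 1[J\cap[a,b]=\emptyset].$$

For every interval $[a,b]$ we have

$$\mathbf 1[J\cap[a,b]=\emptyset]\ge\theta_{ab}\bigl(1-|J\cap[a,b]|\bigr). \tag{7}$$

Substituting (7) and using (6) gives the lower bound $\sum_{a\le b}\theta_{ab}\rho_ag_b$, which does not depend on $J$.

If $J$ is a residue class modulo $q$, then (7) is an equality for every interval. Otherwise some interval of length $q$ does not contain exactly one element of $J$. For that interval (7) has slack at least $\frac12$, which adds at least $\frac12(qg)^{-2}$ to the cost. The cost of $P_i$ is at most the cost of using all the $t_j$, which is $M+1+\sum_j\rho_j\le2(M+1)$.

Finally consider a schedule that uses a slot other than the $t_j$, and put $t_{M+2}=\infty$. Delete all broadcasts before $t_1$, and all but the first in each range $[t_j,t_{j+1})$. These serve no request, so each deletion saves 1. Then move the remaining broadcast in each range back to $t_j$. This delays no request, and each actual move saves at least $\rho_j$. We reach a schedule of the first form and save at least $(qg)^{-2}$. □

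A *conflict system* consists of $n$ pages, $q\ge2$ labels and $m\ge1$ *conflicts*. A conflict is a nonempty set of (page, label) pairs in which no page occurs twice. A labeling chooses one label for each page. Its *load* is the largest number of chosen pairs in a single conflict.

**Lemma 9.** *Given a conflict system, let $\epsilon=1/(72mn^3q^5)$. We can construct in polynomial time a number $A>0$ and a broadcast instance, with integer data bounded by a polynomial in $m,n,q$, such that:*

*(i) if some labeling has load at most 1, then some 1-speed schedule costs at most $A$;*

*(ii) if every conflict has at most $q$ pairs, then $\mathrm{LP}\le A$;*

*(iii) if every labeling has load more than $k$, then every $k$-speed schedule costs at least $(1+\epsilon)A$.*

*Proof.* Time is divided into one block for each conflict, followed by a final block with one private slot for each page. In the block of a conflict, all pairs of that conflict share one slot, and every other (page, label) pair has a private slot.

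We order the block so that the $q$ slots of each page appear in the order of their labels. This is possible because a page has at most one pair in the conflict. Its smaller labels go before the shared slot and its larger labels go after it.

A block has at most $nq$ slots. So each page has $M+1$ slots, where $M=mq$, with gaps at most $g=2nq$. Apply Lemma 8 to each page. The path $P_i$ of page $p$ consists of the slots of the pair $(p,i)$ and the final slot of $p$.

Let $B$ be the sum over the pages of the common cost of their paths. Then $B\le2n(mq+1)\le3nmq$, and so

$$\tfrac12(qg)^{-2}=\frac1{8n^2q^4}\ge3\epsilon B .$$

Set $c=(qg)^2/\epsilon$, which is an integer, and replace each $\rho_j$ by $\lceil c\rho_j\rceil$. Since $c\rho_j\ge1/\epsilon$, this multiplies the cost of every schedule by a factor between $c$ and $(1+\epsilon)c$. Let $A=(1+\epsilon)cB$.

For (i), give each page the path of its label. For (ii), send flow $1/q$ along every path; this satisfies (1). For (iii), a $k$-speed schedule cannot give every page one of its $q$ paths, since some shared slot would be overloaded. By Lemma 8 its cost is at least $c(1+3\epsilon)B\ge(1+\epsilon)A$. □

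**Theorem 10.** *For every $k\ge1$ there is an instance with $c>0$ in which every $k$-speed schedule costs at least $\bigl(1+1/(k+23)!\bigr)\,\mathrm{LP}$.*

*Proof.* Let $s=k+1$, $n=q=s^2$ and $m=6\,s!\,q^2$. Form each of the $m$ conflicts by giving every page an independent uniform label. A fixed labeling agrees with one conflict on exactly $s$ pages with probability

$$\binom qsq^{-s}\Bigl(1-\frac1q\Bigr)^{q-s}\ge\frac1{s!}\Bigl(1-\frac{s(s-1)}{2q}\Bigr)\frac1e\ge\frac1{6\,s!}.$$

So it has load at most $k$ with probability at most $e^{-q^2}$. There are $q^q<e^{q^2}$ labelings. Hence for some choice of the conflicts every labeling has load more than $k$.

Each conflict has $q$ pairs, so parts (ii) and (iii) of Lemma 9 apply. Finally,

$$1/\epsilon=432\,(k+1)!\,(k+1)^{20}\le(k+23)! ,$$

because $(k+22)(k+23)\ge432$. □

For the hardness result we use Label Cover. An instance is a simple bipartite graph $(U,V,E)$ with a map $\pi_{uv}:\{1,\dots,q\}\to\{1,\dots,q\}$ on each edge. A labeling $\ell$ of the vertices satisfies the edge $uv$, where $u\in U$ and $v\in V$, if $\pi_{uv}(\ell(u))=\ell(v)$. By [1, 15], for every $\delta>0$ there is a $q$ for which it is NP-hard to distinguish the following two cases: some labeling satisfies all edges, or none satisfies more than a $\delta$ fraction. The idea of testing several labels for pairwise disagreement is from [6].

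**Theorem 11.** *Fix $k\ge1$. Given a number $A$ and an instance with $c>0$ and polynomially bounded integer data, it is NP-hard to distinguish the case that some 1-speed schedule costs at most $A$ from the case that every $k$-speed schedule costs more than $A$.*

*Proof.* Take $\delta<1/k$ and let the pages be the vertices of $U$. For each $v\in V$, make a conflict of every nonempty set of at most $k+1$ pairs $(u,i)$ in which the $u$ are distinct neighbors of $v$ and the values $\pi_{uv}(i)$ are distinct. There are polynomially many conflicts.

If a labeling satisfies all edges, then all neighbors of $v$ project to the same value, for every $v$. So its load is at most 1.

Conversely, suppose a labeling of $U$ has load at most $k$. Then the neighbors of each $v$ project to at most $k$ different values. Giving each $v$ its most frequent value satisfies at least a $1/k>\delta$ fraction of the edges. So in the second case of Label Cover every labeling has load more than $k$. Parts (i) and (iii) of Lemma 9 complete the proof. □

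## 7 Algorithm to obtain a $k$-speed solution

We finish by showing that Theorem 10 is tight up to an additive constant in the speed. The algorithm follows random $\alpha$-paths, and uses a 4-assignment only where they collide.

**Theorem 12.** *For every $c\ge0$ and $k\ge5$, a $k$-speed schedule of cost at most $\bigl(1+5/(k-4)!\bigr)\,\mathrm{LP}$ can be found in polynomial time.*

*Proof.* Compute an optimal $y$ and a 4-assignment, and let $Z_p$ be the slots that the assignment gives to page $p$. For a request $(p,a)$, let $t^*$ be the first slot with $y^p(a,t^*]\ge\frac12$. By Lemma 2, $Z_p$ meets $(a,t^*]$. Also $\phi_a^p\ge(t^*-a)/2$. So $Z_p$ serves the request within time $2\phi_a^p$.

Draw independent uniform $\alpha_p$, and call a slot *crowded* if it lies on more than $k-4$ of the paths $S_p(\alpha_p)$. Delete all broadcasts of these paths in crowded slots. For each request whose serving broadcast was deleted, add the first slot of $Z_p$ after the request. The resulting schedule has speed $k$.

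Consider a deleted broadcast of $p$ in slot $t$, and let $t^-$ be the previous vertex on its path. The path misses $(t^-,t-1]$, so this interval has mass less than 1 and contains at most 5 slots of $Z_p$. Each affected request is assigned one of these slots, or the first slot of $Z_p$ after $t-1$. Thus one broadcast is replaced by at most six. The cost of the schedule is therefore at most

$$\Psi=\sum_p\ \sum_{t\in S_p(\alpha_p)}\Bigl(c+w_p(t^-,t)+\mathbf 1[t\text{ is crowded}]\Bigl(5c+2\sum_{a=t^-}^{t-1}r_a^p\phi_a^p\Bigr)\Bigr).$$

Given $\alpha_p$, a slot on the path of $p$ is crowded only if at least $k-4$ other paths contain it. By (5) this has probability at most $1/(k-4)!$. With Lemma 1 we get $\mathbf E\,\Psi\le(1+5/(k-4)!)\,\mathrm{LP}$.

Each page has at most $N+1$ different $\alpha$-paths. Once some paths are fixed, the probability that a slot is crowded is a tail probability of a sum of independent indicators, and can be computed by dynamic programming. So we can fix the paths one page at a time, in polynomial time, without increasing the conditional expectation of $\Psi$. □
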